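# Rounding Limits the Benefit of Local Training: The Minimax Rate of Low Precision Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In low precision federated learning, clients round their weights to a grid of gap $\delta$ after every SGD step, and the server computes in high precision. Li et al. (NeurIPS 2024) give an $\mathcal O(1/T)$ bound for this paradigm on smooth, strongly convex objectives. Their bound stops applying after $\mathcal O(1/\delta)$ steps and never falls below a level proportional to $\delta$. We determine the optimal error of the paradigm up to an absolute constant, in high dimension and after a burn-in period. Our upper bound holds at every horizon, needs no bound on the gradients, and accounts for the server's moving average. Our lower bound holds for every aggregation rule and every schedule of stable step sizes, even if the server sees all local iterates. Besides the statistical term and a floor of order $\delta^2$, the optimal rate has two terms, of order $R^{-1/2}$ and $R^{-2/3}$ in the number $R$ of rounds. Additional local steps reduce neither of them.

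## 1 Introduction

Federated learning (FL) saves communication by letting clients take many SGD steps between aggregations [2]. Li et al. [1] also save client memory by stochastically rounding the local weights after each step. Their server keeps a high precision moving average of the returned models.

Their main theorem bounds the error after $T$ steps by a quantity of order at least $\kappa(d+E^2)G^2/(\mu T)$. Here $d$ is the dimension, $E$ the number of local steps, $G$ a bound on the stochastic gradients, and $\kappa=L/\mu$ the condition number. The theorem requires $\delta\le\eta_tG$ for step sizes $\eta_t$ of order $1/(\mu t)$. It therefore covers only $\mathcal O(G/(\mu\delta))$ steps, and the bound is never smaller than $\kappa dG\delta$. Its proof also omits the moving average. This leaves open how much accuracy a high precision server can recover.

We answer this question. Suppose $K$ clients take part in each of $R$ rounds. Let $\sigma^2$ bound the gradient variance, and let $\zeta^2$ bound the heterogeneity at the optimum. Put

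$$s=\frac{\sigma^2}{\mu KR},\qquad a=\frac{\zeta^2}{\mu KR},\qquad f=Ld\delta^2 .$$

The optimal error has order

$$\Phi=\frac sE+f+\sqrt{fs}+\min\big\{s,(fas)^{1/3}\big\}. \tag{1}$$

The first term is the full precision statistical rate, and the second is a floor. The last two terms are the main finding. A client can record a gradient only by moving its weights, and moving takes it away from the region where gradients are informative.

Our contributions are the following.

- We show that a tuned moving average has error $\mathcal O(\Phi)$, plus an exponentially decaying term, for every $R$ and $\delta$ (Theorem 1).
- We obtain the same rate under partial participation, using extra memory only at the server (Theorem 2).
- We prove that no server has worst-case error below a constant times $\Phi$ when $d\gtrsim\kappa+\log E$ (Theorem 3).
- We deduce how many local steps are useful, and which precision preserves the full precision rate (Section 6).

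## 2 Related Work

**Federated Learning.** The analysis in [1] extends the FedAvg analysis of [3]. Our upper bound uses known tools. Separate client and server step sizes, and the perturbed strong convexity inequality, are taken from SCAFFOLD [4]. The two-phase schedule is due to Stich [5]. The server memory is the SAGA estimator [6], as used in FedVARP [7].

**Low Precision Training.** Floors of order $\sqrt d\,G\delta$ appear in [8] for rounded SGD, and in [10] for FL with high precision master weights. Floors quadratic in $\delta$ are known in other settings: with a Lipschitz Hessian [9], with exact gradients [15], and with a momentum buffer that carries the rounding error [11]. The observation that a gradient taken at a shifted point costs $L$ times the squared shift goes back to [12]. The order of $f$ is therefore expected. These works do not determine the optimal dependence on rounds and local steps.

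**Lower Bounds.** The results in [9, 11, 13] concern the iterates of particular methods. Two observations are close to our argument. By [8], shrinking the step size slows rounded SGD down without making it concentrate. By [13], rounded gradient descent can stay away from the minimizer for a time exponential in $d$. We bound the information available to an arbitrary server. The final reduction is Assouad's method with a biased-coin oracle, in the spirit of [14].

## 3 Preliminary

### 3.1 Federated Learning

There are $N$ clients, and the objective is $F=\frac1N\sum_{k=1}^NF_k$ on $\mathbb R^d$. Its minimizer is $\mathbf w^*$ and its minimum is $F^*$. Each of $R$ rounds uses $K$ clients for at most $E$ steps, and $T=ER$. All norms are Euclidean unless marked.

### 3.2 Fixed Point Quantization

Stochastic rounding can be written as $Q(t)=\delta\lfloor t/\delta+U\rfloor$, with $U$ uniform on $[0,1)$. Every coordinate of every call uses a fresh $U$. Then

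$$\mathbb EQ(t)=t,\qquad \operatorname{Var}Q(t)\le\min\{\delta^2/4,\ \delta\operatorname{dist}(t,\delta\mathbb Z)\}. \tag{2}$$

As in the proofs of [1], clients have equal weights, only the parameters are quantized, the gap is fixed, and there is no overflow.

## 4 Method

### 4.1 Low Precision Local Training

Client $k$ has a stochastic gradient oracle $\mathbf g_k$ and follows the rule of [1]:

$$\mathbf w^k_{j+1}=Q\big(\mathbf w^k_j-\eta_j\mathbf g_k(\mathbf w^k_j)\big). \tag{3}$$

In round $r$ we use $J\le E$ steps of size $h_r/J$. Equivalently, the remaining step sizes are zero.

### 4.2 High Precision Aggregation

Let $\gamma$ be a parameter and $R_0=\lfloor R/2\rfloor$. Let $\chi=1$ if $J>1$, and $\chi=0$ if $J=1$. Define

$$t_r=\gamma+(r-R_0)_+,\qquad \alpha_r=\frac4{\mu t_r},\qquad \frac1{h_r^2}=\frac{KL}{\alpha_r}+\frac{\chi\zeta}{\delta}\sqrt{\frac{KL}{\alpha_rdJ}}. \tag{4}$$

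**Algorithm 1.** Set $\bar{\mathbf w}_0=\mathbf w_0$ and $\mathbf c_1=\dots=\mathbf c_N=0$. For $r=0,\dots,R-1$:

1. Select a set $\mathcal S_r$ of $K$ clients. Send each of them an independent rounding $\mathbf w_0^k=Q(\bar{\mathbf w}_r)$.
2. Each selected client takes $J$ steps of (3) and returns $\mathbf w^k_J$.
3. The server forms $\mathbf u_k=(\bar{\mathbf w}_r-\mathbf w^k_J)/h_r$ and sets
$$\bar{\mathbf w}_{r+1}=\bar{\mathbf w}_r-\alpha_r\Big(\frac1K\sum_{k\in\mathcal S_r}(\mathbf u_k-\mathbf c_k)+\frac1N\sum_{k=1}^N\mathbf c_k\Big).$$
4. In the *memory* version, the server sets $\mathbf c_k\leftarrow\mathbf u_k$ for $k\in\mathcal S_r$. In the *plain* version, all $\mathbf c_k$ stay zero.

Return the average $\hat{\mathbf w}$ of the models $\bar{\mathbf w}_r$, $R_0\le r<R$, with weights proportional to $t_r-1$.

The plain update is the moving average of [1, Algorithm 2]:

$$\bar{\mathbf w}_{r+1}=\lambda_r\bar{\mathbf w}_r+\frac{1-\lambda_r}K\sum_{k\in\mathcal S_r}\mathbf w_J^k,\qquad \lambda_r=1-\frac{\alpha_r}{h_r}.$$

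The coefficient $\lambda_r$ can be negative while $t_r$ is small, in which case the server extrapolates. It tends to $1$ as $t_r$ grows.

## 5 Theoretical Analysis

We treat full participation first, then partial participation, and then the lower bound.

### 5.1 Assumptions and Notations

**Assumption 1.** *Every $F_k$ is $L$-smooth and $\mu$-strongly convex.*

**Assumption 2.** *Oracle calls use independent randomness. They satisfy $\mathbb E\mathbf g_k(\mathbf w)=\nabla F_k(\mathbf w)$ and $\mathbb E\|\mathbf g_k(\mathbf w)-\nabla F_k(\mathbf w)\|^2\le\sigma_k^2$, where $\frac1N\sum_k\sigma_k^2\le\sigma^2$.*

**Degree of Data Heterogeneity.** We fix $\zeta$ with $\frac1N\sum_k\|\nabla F_k(\mathbf w^*)\|^2\le\zeta^2$. By smoothness one may take $\zeta^2=2L\Gamma$, where $\Gamma=F^*-\frac1N\sum_k\min F_k$ is the measure used in [1].

Throughout, $C$ denotes an absolute constant. We write

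$$\mathrm{Err}=\mathbb EF(\hat{\mathbf w})-F^*+\frac\mu4\mathbb E\|\bar{\mathbf w}_R-\mathbf w^*\|^2,\qquad \Phi_J=\frac sJ+fJ+\chi\sqrt{afJ},$$

$$J_*=\Big\lfloor\max\Big\{1,\min\big\{E,\ \sqrt{s/f},\ (s^2/(af))^{1/3}\big\}\Big\}\Big\rfloor .$$

The last entry of the minimum is omitted when $a=0$. By smoothness, the last iterate satisfies $\mathbb EF(\bar{\mathbf w}_R)-F^*\le2\kappa\,\mathrm{Err}$.

### 5.2 Convergence Analysis: Full Client Device Participation

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $K=N$ and $\gamma=1024\kappa$. For all $\delta>0$, $R\ge1$ and $1\le J\le E$, the plain version satisfies*

$$\mathrm{Err}\le\frac{3\mu\gamma}{R}e^{-R/\gamma}\|\mathbf w_0-\mathbf w^*\|^2+C\Phi_J. \tag{5}$$

*Moreover, $\Phi_{J_*}\le5\Phi$.*

### 5.3 Convergence Analysis: Partial Client Device Participation

**Assumption 3.** *The sets $\mathcal S_r$ are independent, uniformly random $K$-element subsets of the clients.*

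Let $\nu=(N-K)/(N-1)$, with $\nu=0$ when $K=N$.

**Theorem 2.** *Let Assumptions 1 to 3 hold, and let $\delta>0$, $R\ge1$ and $1\le J\le E$.*

*(i) With $\gamma=1024\kappa$, the plain version satisfies (5) with $\Phi_J+\nu a$ in place of $\Phi_J$.*

*(ii) With $\gamma=1024\kappa+4N/K$, the memory version satisfies*

$$\mathrm{Err}\le\frac{3\gamma}{R}e^{-R/\gamma}\Big(\mu\|\mathbf w_0-\mathbf w^*\|^2+\frac{\zeta^2}L\Big)+C\Phi_J .$$

*In both cases $\Phi_{J_*}\le5\Phi$.*

### 5.4 Lower Bound: Arbitrary Servers

A *protocol* runs $KR$ client sessions in sequence. Before each session, the server chooses a client, a starting point in $\delta\mathbb Z^d$, and step sizes $\eta_0,\dots,\eta_{E-1}\in[0,2/L]$. These choices may be random and may depend on all earlier observations. The client runs (3), and the server observes every iterate. At the end the server outputs any $\hat{\mathbf w}\in\mathbb R^d$.

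This class contains Algorithm 1, since $h_r\le1/(16L)$. It also allows server momentum, adaptive client selection, and different starting points for different clients.

**Theorem 3.** *There are absolute constants $c,C_0>0$ with the following property. Let $N\ge2$, $4\le\kappa\le\min\{d,KR\}$ and $d\ge C_0\log E$. Let $\sigma,\zeta\ge0$ and $\delta>0$. Then there is a point $\mathbf w_0$ such that every protocol has*

$$\mathbb EF(\hat{\mathbf w})-F^*\ge c\,\Phi$$

*on some instance that satisfies Assumptions 1 and 2, has heterogeneity at most $\zeta$, and has $\mu\|\mathbf w_0-\mathbf w^*\|^2\le\Phi$.*

**Corollary 1.** *In the setting of Theorem 3, consider the instances with $\|\mathbf w_0-\mathbf w^*\|\le D_0$, where $\mu D_0^2\ge\Phi$. Suppose*

$$R\ge\Big(1024\kappa+\frac{4N}K\Big)\log\Big(e+\frac{\mu D_0^2+\zeta^2/L}{f}\Big).$$

*Then the minimax error over all protocols is $\Theta(\Phi)$, and the memory version of Algorithm 1 with $J=J_*$ attains it.*

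*Proof.* The condition on $R$ makes the first term in Theorem 2(ii) at most $3f\le3\Phi$. Theorem 3 gives the other direction. □

## 6 Comparisons

**Versus the bound of [1].** Suppose $\sigma,\zeta\le G$ and $\delta\le2G/(\mu T)$, which includes the range of $\delta$ covered by the proofs in [1]. Take the plain version with $J=E$. Apart from the initial-distance term, its error is

$$\mathcal O\Big(\frac{G^2}{\mu T}\Big(\frac EK+\frac{\kappa d}R\Big)\Big),\qquad\text{compared with}\qquad\frac{G^2}{\mu T}\,(\kappa E^2+\kappa d)\ \text{ in [1].}$$

Our bounds continue to hold beyond that range. With $J=J_*$ they tend to $\mathcal O(Ld\delta^2)$. By Theorem 3, no server can guarantee convergence to the exact optimum at a fixed $\delta$.

**Useful local steps.** Increasing $E$ beyond $\max\{1,\min\{\sqrt{s/f},(s^2/(af))^{1/3}\}\}$ changes $\Phi$ by at most a constant factor. In particular, only $\mathcal O\big(1+\sigma/(\delta\sqrt{\mu LdKR})\big)$ local steps are useful.

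**Required precision.** If $\zeta^2\le\sigma^2/E$, then (1) shows that $\Phi=\mathcal O(\sigma^2/(\mu KT))$ exactly when

$$\delta=\mathcal O\big(\sigma/\sqrt{\mu LdKET}\big).$$

For larger $\zeta$, it suffices to shrink $\delta$ by a further factor $\sigma/(\zeta\sqrt E)$. With the other parameters fixed, the number of fractional bits grows like $\frac12\log_2T$. The condition in [1] requires $\log_2T$.

## 7 Conclusion

We have determined the minimax error of FL with stochastically rounded local SGD in high dimension. Under full participation, a tuned moving average is optimal among all aggregation rules up to a constant. Rounding caps the number of useful local steps, and no server can remove this cap.

---

The appendix has three parts.

- Section A proves Theorems 1 and 2.
- Section B proves Theorem 3.
- Section C states the limitations.

## A Proofs of Theorems 1 and 2

**Notations.** In Lemmas 1 and 2 we condition on the past and drop the round index. We let all $N$ clients run and draw $\mathcal S$ independently of their runs, which leaves the algorithm unchanged. Put $\rho=\delta\sqrt d$, $\beta=\alpha/K$, $\Delta=F(\bar{\mathbf w})-F^*$, and

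$$V=\frac{J\rho^2}2+\frac{h^2\sigma^2}J,\qquad D_k=\max_{j<J}\mathbb E\|\mathbf w^k_j-\bar{\mathbf w}\|^2,$$

$$D=\frac1N\sum_kD_k,\qquad H=\frac1N\sum_k\|\mathbf c_k-\nabla F_k(\mathbf w^*)\|^2 .$$

By (4), $h^2\le\beta/L$ and $h^2L^2\le\alpha L\le1/256$. Convexity and smoothness give the standard bound

$$\frac1N\sum_k\|\nabla F_k(\bar{\mathbf w})-\nabla F_k(\mathbf w^*)\|^2\le2L\Delta. \tag{6}$$

**Lemma 1.** *We have $\mathbf u_k=\frac1J\sum_{j<J}\nabla F_k(\mathbf w^k_j)+\mathbf m_k/h$, where the $\mathbf m_k$ are independent and centered, and $\frac1N\sum_k\mathbb E\|\mathbf m_k\|^2\le V$. Moreover,*

$$D\le4V+16\chi h^2\zeta^2+32h^2L\Delta .$$

*Proof.* Unrolling (3) gives

$$\bar{\mathbf w}-\mathbf w^k_j=\frac hJ\sum_{i<j}\nabla F_k(\mathbf w^k_i)+\mathbf m_{k,j}.$$

The martingale $\mathbf m_{k,j}$ collects $j+1$ rounding errors and $j$ gradient errors, the latter scaled by $h/J$. By (2), for $j\le J$,

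$$\mathbb E\|\mathbf m_{k,j}\|^2\le V_k:=J\rho^2/2+h^2\sigma_k^2/J .$$

Taking $\mathbf m_k=\mathbf m_{k,J}$ proves the first claim.

For $j<J$ we have $jh/J\le\chi h$. Hence

$$D_k\le2V_k+4\chi h^2\big(\|\nabla F_k(\bar{\mathbf w})\|^2+L^2D_k\big).$$

Since $4h^2L^2\le\frac12$, this gives $D_k\le4V_k+8\chi h^2\|\nabla F_k(\bar{\mathbf w})\|^2$. By (6), the average of these squared gradients is at most $2\zeta^2+4L\Delta$. □

For the plain version let $P=\|\bar{\mathbf w}-\mathbf w^*\|^2$. For the memory version let $P=\|\bar{\mathbf w}-\mathbf w^*\|^2+8N\alpha^2H/K^2$. A superscript $+$ denotes the next round.

**Lemma 2.** *We have $\mathbb EP^+\le(1-\alpha\mu/2)P-\alpha\Delta+\alpha\Psi(\alpha)$, where*

$$\Psi(\alpha)=68\Big(\frac{\beta\sigma^2}J+LJ\rho^2+\chi\rho\zeta\sqrt{L\beta J}\Big)+4\nu\beta\zeta^2 .$$

*The last term is omitted for the memory version.*

*Proof.* Write $\bar{\mathbf w}^+=\bar{\mathbf w}-\alpha\mathbf v$. For any $\mathbf w$, smoothness and strong convexity give

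$$\begin{aligned}\langle\nabla F_k(\mathbf w),\bar{\mathbf w}-\mathbf w^*\rangle&\ge F_k(\bar{\mathbf w})-F_k(\mathbf w^*)-\tfrac L2\|\mathbf w-\bar{\mathbf w}\|^2+\tfrac\mu2\|\mathbf w-\mathbf w^*\|^2\\&\ge F_k(\bar{\mathbf w})-F_k(\mathbf w^*)-L\|\mathbf w-\bar{\mathbf w}\|^2+\tfrac\mu4\|\bar{\mathbf w}-\mathbf w^*\|^2 .\end{aligned}$$

Since $\mathbb E\mathbf v=\frac1N\sum_k\mathbb E\mathbf u_k$, Lemma 1 yields

$$\mathbb E\langle\mathbf v,\bar{\mathbf w}-\mathbf w^*\rangle\ge\Delta-LD+\tfrac\mu4\|\bar{\mathbf w}-\mathbf w^*\|^2 .$$

Next, $\mathbf v$ is the sum of the averages over $\mathcal S$ of four vectors:

$$\nabla F_k(\bar{\mathbf w})-\nabla F_k(\mathbf w^*),\qquad\frac1J\sum_{j<J}\big(\nabla F_k(\mathbf w_j^k)-\nabla F_k(\bar{\mathbf w})\big),$$

$$\frac{\mathbf m_k}h,\qquad\nabla F_k(\mathbf w^*)-\mathbf c_k+\frac1N\sum_i\mathbf c_i .$$

The second moments of these averages are at most $2L\Delta$, $L^2D$, $V/(Kh^2)$ and $\nu H/K$. The first two bounds use Jensen's inequality, and the third uses independence. The fourth is the variance formula for sampling without replacement. With $B=2L\Delta+L^2D+V/(Kh^2)$, we obtain

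$$\mathbb E\|\bar{\mathbf w}^+-\mathbf w^*\|^2\le\Big(1-\frac{\alpha\mu}2\Big)\|\bar{\mathbf w}-\mathbf w^*\|^2-2\alpha\Delta+2\alpha LD+4\alpha^2B+\frac{4\alpha^2\nu H}K. \tag{7}$$

In the plain version $H\le\zeta^2$, so the last term is at most $4\alpha\nu\beta\zeta^2$.

In the memory version, $\mathbf u_k-\nabla F_k(\mathbf w^*)$ is the sum of the first three vectors above. Therefore

$$\mathbb EH^+\le\Big(1-\frac KN\Big)H+\frac{3K}N\Big(2L\Delta+L^2D+\frac V{h^2}\Big).$$

Multiply this by $8N\alpha^2/K^2$ and add it to (7). The coefficient of $H$ is then at most $(1-\frac K{2N})\,8N\alpha^2/K^2$. Since $\alpha\mu\le K/N$ and $\alpha^+\le\alpha$,

$$\mathbb EP^+\le(1-\alpha\mu/2)P-2\alpha\Delta+2\alpha LD+28\alpha^2B .$$

The plain version satisfies the same inequality with $4\alpha\nu\beta\zeta^2$ added.

Finally, Lemma 1 and $h^2L^2\le\alpha L\le1/256$ give

$$2LD+28\alpha B\le3LD+\frac{56}{256}\Delta+\frac{28\beta V}{h^2}\le\Delta+\frac{40\beta V}{h^2}+48\chi Lh^2\zeta^2,$$

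where the last step also uses $L\le\beta/h^2$. By (4),

$$\frac{\beta J\rho^2}{h^2}=LJ\rho^2+\chi\rho\zeta\sqrt{L\beta J},\qquad\chi Lh^2\zeta^2\le\chi\rho\zeta\sqrt{L\beta J}.$$

Substituting the definition of $V$ completes the proof. □

**Lemma 3.** $\Phi_{J_*}\le5\Phi$.

*Proof.* If $s=0$, then $J_*=1$ and $\Phi_1=f$. Otherwise,

$$s/J_*\le2\min\big\{s,\max\{s/E,\sqrt{fs},(fas)^{1/3}\}\big\}\le2\Phi .$$

Also $fJ_*\le f+\sqrt{fs}\le\Phi$. If $J_*>1$, then $afJ_*^3\le s^2$, so $\sqrt{afJ_*}\le s/J_*\le2\Phi$. □

**Proof of Theorems 1 and 2.** Let $P_r$ and $\Delta_r$ now denote unconditional expectations. Put $R_1=R-R_0$ and $\Psi_*=\Psi\big(4/(\mu(\gamma+R))\big)$.

The function $\Psi$ is a nonnegative combination of $1$, $\sqrt\alpha$ and $\alpha$. So $t\,\Psi(4/(\mu t))$ is nondecreasing in $t$, and

$$t_r\Psi(\alpha_r)\le(\gamma+R)\Psi_*. \tag{8}$$

For the first $R_0$ rounds, Lemma 2 gives

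$$P_{R_0}\le e^{-2R_0/\gamma}P_0+R_0\alpha_0\Psi(\alpha_0). \tag{9}$$

For $r\ge R_0$, multiply Lemma 2 by $\mu t_r(t_r-1)/4$:

$$(t_r-1)\Delta_r+\tfrac\mu4t_r(t_r-1)P_{r+1}\le\tfrac\mu4(t_r-1)(t_r-2)P_r+(t_r-1)\Psi(\alpha_r).$$

These inequalities telescope. The total weight $\Sigma=\sum_{r=R_0}^{R-1}(t_r-1)$ satisfies

$$R_1(\gamma+R)/4\le\Sigma\le t_{R-1}(t_{R-1}-1).$$

Divide by $\Sigma$, and apply Jensen's inequality, (8) and (9). Since $R_0\le R_1$ and $R_1\ge R/2$,

$$\mathrm{Err}\le\frac{\mu\gamma^2P_{R_0}}{R_1(\gamma+R)}+4\Psi_*\le\frac{3\mu\gamma}Re^{-R/\gamma}P_0+8\Psi_* .$$

Here $\Psi_*\le\Psi(4/(\mu R))\le272\,\Phi_J+16\nu a$, and the last term is absent for the memory version. In that version the second part of $P_0$ is at most $128N\zeta^2/(\mu\gamma K)^2\le\zeta^2/(\mu L)$.

Together with Lemma 3, this proves Theorem 2. Theorem 1 is part (i) with $\nu=0$. □

## B Proof of Theorem 3

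We hide a sign vector in half of the coordinates. It affects the gradients only while most of the other coordinates are near their optimal values. We then show that a client cannot learn much before it leaves this region.

**Construction.** Let $p=1/120000$ and $C_0=3/p$. For a level $\varepsilon>0$ chosen at the end, put

$$m=\lfloor d/2\rfloor\ge\frac d3,\quad\ell=\frac L2,\quad\tau=\frac\sigma{\sqrt d},\quad z=\frac\zeta{\sqrt d},\quad b=\sqrt{\frac\varepsilon{d\ell}},\quad b'=\sqrt{\frac\varepsilon{2d\mu}}\ge b .$$

Parametrize $\mathbf w=(b'\mathbf x,\ \frac\delta2\mathbf 1+b\mathbf y)$ with $\mathbf x,\mathbf y\in\mathbb R^m$. Let $\mathbf w_0$ be the point $\mathbf x=\mathbf y=0$. If $d$ is odd, the remaining coordinate $t$ contributes $\ell t^2/2$ with an exact derivative. It carries no information, and we ignore it.

Let $\phi(t)=(1-t^2)_+^3$, which is $C^2$, and define

$$\psi(\mathbf y)=\phi\Big(\frac1{pm}\sum_{l=1}^m\big(1-\phi(y_l)\big)\Big).$$

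By the chain rule, there is an absolute constant $C_1\ge1$ with $|\partial_l\psi|\le C_1/m$ and $\|\nabla^2\psi\|_{\rm op}\le C_1/m$. Set $\omega=1/(4C_1)$.

Give $\lfloor N/2\rfloor$ clients the value $z_k=z$, and give the others $z_k=-z\lfloor N/2\rfloor/\lceil N/2\rceil$. Then $\sum_kz_k=0$ and $z/2\le|z_k|\le z$. For $\theta\in\{\pm1\}^m$ define

$$F_k^\theta=\underbrace{\frac\varepsilon{2d}\big(\|\mathbf x\|^2+\|\mathbf y\|^2\big)-z_kb\sum_ly_l}_{F_k^0}\;-\;\frac{\varepsilon\omega}d\,\psi(\mathbf y)\sum_i\theta_i\sin x_i .$$

Let $F^\theta$ be the average over $k$. Let $\pi^\theta=\nabla_{\mathbf w}(F_k^\theta-F^0_k)$, which does not depend on $k$. Let $\mathcal G$ be the set of grid points at which fewer than $pm$ indices have $|y_l|\ge1$.

**Lemma 4.** *The following hold.*

1. *The $F^\theta_k$ satisfy Assumption 1, the heterogeneity is at most $\zeta$, and $\mu\|\mathbf w_0-\mathbf w^*\|^2\le\varepsilon$.*
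2. *$F^\theta(\mathbf w)-\min F^\theta\ge\frac{\varepsilon\omega^2}{16d}\,\#\{i:\theta_ix_i\le0\}$.*
3. *$\|\pi^\theta\|_\infty\le\ell b$, and $\pi^\theta=0$ at grid points outside $\mathcal G$.*
4. *If $\theta$ and $\theta'$ differ in one entry, then $\|\pi^\theta-\pi^{\theta'}\|^2\le\mu\varepsilon/d$.*

*Proof.* In the variables $(\mathbf x,\mathbf y)$, the Hessian of $\psi(\mathbf y)\sum_i\theta_i\sin x_i$ has diagonal blocks of norm at most $1$ and $C_1$. Its off-diagonal block has norm at most $C_1$. So its norm is at most $2C_1$, and the Hessian of $(d/\varepsilon)F_k^\theta$ lies between $\frac12I$ and $\frac32I$.

In the variable $\mathbf w$, the Hessian of $F_k^\theta$ therefore lies between $\frac12$ and $\frac32$ times $\operatorname{diag}(2\mu I,\ell I)$. Since $\kappa\ge4$, its spectrum is contained in $[\mu,L]$.

Because $\psi(0)=1$ and $\nabla\psi(0)=0$, the minimizer of $F^\theta$ is $(\mathbf x,\mathbf y)=(x_*\theta,0)$, where $x_*=\omega\cos x_*\in[\omega/2,\omega]$. At this point $\|\nabla F_k^\theta\|^2=mz_k^2\le\zeta^2$. Also $\|\mathbf w_0-\mathbf w^*\|^2\le mb'^2\le\varepsilon/\mu$. This proves item 1.

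Strong convexity in $(\mathbf x,\mathbf y)$ bounds the gap from below by $\frac\varepsilon{4d}\|\mathbf x-x_*\theta\|^2$, which gives item 2.

The entries of $\pi^\theta$ in the two blocks are at most $\varepsilon\omega/(db')$ and $\varepsilon\omega C_1/(db)$ in absolute value. Both are at most $\varepsilon/(db)=\ell b$. At grid points outside $\mathcal G$, both $\psi$ and $\nabla\psi$ vanish. This proves item 3.

Flipping one sign changes one entry of the first block by at most $2\varepsilon\omega/(db')$. It changes each entry of the second block by at most $2\varepsilon\omega C_1/(dmb)$. The squared change is at most $\frac\varepsilon d(\frac\mu2+\frac\ell{4m})$. Since $\kappa\le d\le3m$, we have $\ell/m\le3\mu/2$, and item 4 follows. □

**The oracle.** Suppose $4\ell b\le\tau$. The oracle returns $\nabla F_k^0(\mathbf w)+\tau\xi$, where $\xi$ has independent $\pm1$ entries and $\mathbb E\xi=\pi^\theta(\mathbf w)/\tau$. By Lemma 4, these means lie in $[-\frac14,\frac14]$. The oracle is unbiased, and its variance is at most $d\tau^2=\sigma^2$.

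Put $q(\eta)=\min\{1,2\eta\tau/\delta\}$.

**Lemma 5.** *Suppose $4\ell b\le\tau$, and let $\theta,\theta'$ differ in one entry. For one step of (3) from a grid point $\mathbf w$ with step size $\eta$, the Kullback–Leibler divergence between the two laws of the next iterate is at most*

$$\frac{2\mu\varepsilon}{\sigma^2}\,q(\eta)\,\mathbb 1\{\mathbf w\in\mathcal G\}.$$

*Proof.* The coordinates are independent, so their divergences add. Fix coordinate $i$ and reveal its rounding variable $U$, which can only increase the divergence.

Before rounding, the coordinate has two possible values. They are $2\eta\tau$ apart and do not depend on $\theta$. They round to different grid points with probability $q(\eta)$ over $U$. Otherwise the outcome is the same deterministic value under both laws.

The divergence between two signs with means $u,u'\in[-\frac14,\frac14]$ is at most their $\chi^2$-divergence, which is $(u-u')^2/(1-u'^2)\le2(u-u')^2$. So coordinate $i$ contributes at most $2q(\eta)(\pi_i^\theta-\pi_i^{\theta'})^2/\tau^2$. Sum over $i$ and apply Lemma 4. □

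For the next two lemmas, define $\Lambda=108\min\{b^2/(\delta\tau),\,b/z\}$, with $b/0=\infty$, and assume

$$b\ge\delta/2,\qquad4\ell b\le\tau,\qquad\ell\Lambda\le1. \tag{10}$$

Let $Q'$ be stochastic rounding to $\delta(\mathbb Z+\frac12)$. Each coordinate $Y=by_l$ evolves as

$$Y_{j+1}=Q'\big(Y_j-\eta_j(\ell Y_j-z_k+\tau\xi_j)\big),\qquad\pi_j:=\tau\,\mathbb E_j\xi_j\in[-\ell b,\ell b]. \tag{11}$$

Here $\mathbb E_j$ conditions on the past, and $0\le\eta_j\ell\le1$.

**Lemma 6.** *Assume (10). Consider (11) with deterministic step sizes, a fixed start $Y_0\in\delta(\mathbb Z+\frac12)$ with $|Y_0|\le b$, and any adapted choice of the $\pi_j$. If $\sum_{j<t}\eta_j\ge\Lambda$, then $\mathbb P(|Y_t|\ge b)\ge8p$.*

*Proof.* **Step 1: an invariant interval.** Take the interval with center $z_k/\ell$ and radius $(z+\tau)/\ell$, and extend both ends to the next points of $\delta(\mathbb Z+\frac12)$. It contains $Y_0$. The argument of $Q'$ in (11) is a convex combination of $Y_j$ and $(z_k-\tau\xi_j)/\ell$, so the chain never leaves the interval. Since $\ell\delta\le\tau/2$,

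$$|\ell Y_j-z_k+\tau\xi_j|\le z+3\tau .$$

**Step 2: the increments.** Let $X_j=Y_{j+1}-\mathbb E_jY_{j+1}$ and $v_j=\eta_j\tau(\delta+\eta_j\tau)$. We claim that

$$v_j/4\le\mathbb E_jX_j^2\le3v_j+\delta z\eta_j,\qquad X_j^2\le4v_j+\delta^2. \tag{12}$$

The last bound follows from $|X_j|\le2\eta_j\tau+\delta$. By (2) and Step 1, $\mathbb E_jX_j^2\le\eta_j^2\tau^2+\delta\eta_j(z+3\tau)$, which gives the upper bound on the variance.

For the lower bound, condition on the rounding variable $U$. The two possible outcomes differ by a nonnegative multiple of $\delta$ whose mean over $U$ is $2\eta_j\tau$. Its mean square is therefore at least $\max\{2\eta_j\tau\delta,4\eta_j^2\tau^2\}\ge\frac43v_j$. The probabilities of the two signs have product at least $15/64$. Hence $\mathbb E_jX_j^2\ge\frac{15}{48}v_j\ge v_j/4$.

**Step 3: unrolling.** Put $c_j=\prod_{j<i<t}(1-\eta_i\ell)$ for $-1\le j<t$. Sums below run over $0\le j<t$. Let $\Theta=\sum_jc_j\eta_j=(1-c_{-1})/\ell$. Then

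$$Y_t=Z-\sum_jc_j\eta_j\pi_j,\qquad Z=A+\sum_jc_jX_j,\qquad A=c_{-1}Y_0+z_k\Theta .$$

Since $\Theta\le1/\ell$, we have $|Y_t-Z|\le b$.

Summing $c_j^2-c_{j-1}^2\le2\ell\eta_jc_j^2$ and using $\ell\Lambda\le1$ gives

$$\Theta\ge\sum_jc_j^2\eta_j\ge\frac{1-e^{-2\ell\Lambda}}{2\ell}\ge\frac\Lambda3 .$$

Let $S=\sum_jc_j^2v_j$ and $M=\sqrt{A^2+S}$. If $\Lambda=108b^2/(\delta\tau)$, then $S\ge\delta\tau\Lambda/3=36b^2$. If $\Lambda=108b/z$, then $|A|\ge z\Lambda/6-b=17b$. In both cases $M\ge6b\ge3\delta$.

**Step 4: anti-concentration.** By (12), $\mathbb EZ^2\ge M^2/4$ and $(c_jX_j)^2\le5M^2$. The conditional variances of the $c_jX_j$ have deterministic upper bounds whose sum is at most

$$3S+\delta z\Theta\le3M^2+2\delta(|A|+b)\le4M^2 .$$

So every partial sum of $Z$ has second moment at most $5M^2$. Apply the inequality $(u+v)^4\le u^4+4u^3v+8u^2v^2+3v^4$ to successive partial sums. The terms $4u^3v$ have mean zero, so

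$$\mathbb EZ^4\le M^4+(8+3)\cdot5M^2\cdot4M^2=221M^4 .$$

The Paley–Zygmund inequality gives

$$\mathbb P(Z^2\ge M^2/8)\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{14144}\ge8p .$$

On this event $|Z|\ge2b$, and hence $|Y_t|\ge b$. □

Let $W$ be the supremum of $\mathbb E\sum_{j<E}q(\eta_j)\mathbb 1\{\mathbf w^k_j\in\mathcal G\}$ over $\theta$, clients, starting points and step sizes. Clearly $W\le E$.

**Lemma 7.** *If (10) holds, then $W\le2+2\Lambda\tau/\delta$.*

*Proof.* Steps before the first visit to $\mathcal G$ contribute nothing. Condition on the past up to that visit, and call its time $0$.

First consider the steps $t$ with $\sum_{j<t}\eta_j<\Lambda$. The last of them contributes at most $1$. The others have total step size below $\Lambda$, so they contribute at most $2\Lambda\tau/\delta$.

Now fix $t$ with $\sum_{j<t}\eta_j\ge\Lambda$. Let $\mathcal V_t(Y)=1$ for $|Y|<b$, and $\mathcal V_t(Y)=\frac12$ otherwise. Using the transition (11), define backwards

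$$\mathcal V_j(Y)=\max_{|\pi_j|\le\ell b}\mathbb E\big[\mathcal V_{j+1}(Y_{j+1})\mid Y_j=Y\big].$$

Lemma 6, applied to the maximizing choices, shows that $\mathcal V_0(Y)\le1-4p$ for $|Y|<b$.

At time $0$, the set $\mathcal A=\{l:|y_l|<1\}$ has at least $m/2$ elements. Given $\mathbf w^k_j$, the coordinates move independently, each according to (11). So $\prod_{l\in\mathcal A}\mathcal V_j(by_{j,l})$ is a supermartingale.

Its initial value is at most $e^{-2pm}$. If $\mathbf w^k_t\in\mathcal G$, its final value is at least $2^{-pm}$. Markov's inequality gives $\mathbb P(\mathbf w^k_t\in\mathcal G)\le e^{-pm}$, which is at most $1/E$ because $d\ge C_0\log E$. All such steps together contribute at most $1$. □

**Proof of Theorem 3.** Let $\Phi_{\max}\ge\Phi/4$ be the largest of the four terms in (1). Set $\varepsilon=c_0\Phi_{\max}$, where $c_0\le1/8$ is a sufficiently small absolute constant. Let $\mathbb P_\theta$ be the law of the server's random seed and observations. We claim that

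$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\tfrac12\quad\text{whenever $\theta,\theta'$ differ in one entry.} \tag{13}$$

Suppose first that $\varepsilon\le f/8$. Then $b\le\delta/2$, so every grid point has $|y_l|\ge1$ for all $l$, and $\mathcal G$ is empty. We let the oracle return exact gradients. They do not depend on $\theta$ at grid points, so the divergence is zero.

Suppose now that $\varepsilon>f/8$. Then $b>\delta/2$ and $\Phi_{\max}>f$. By (1), this forces $s>f$ and $\Phi_{\max}\le s$, so $\varepsilon\le c_0s$. Since $KR\ge\kappa$,

$$\Big(\frac{\ell b}\tau\Big)^2\le\frac\varepsilon{2s},\qquad\Big(\frac{\ell b}z\Big)^2\le\frac\varepsilon{2a},\qquad\Big(\frac b\delta\Big)^2=\frac{2\varepsilon}f,\qquad\frac\tau z=\sqrt{\frac sa},$$

with the convention that division by zero gives $\infty$. In particular $4\ell b\le\tau$, so the sign oracle is well defined. These relations also give

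$$\ell\Lambda\le108\min\Big\{\frac\varepsilon{\sqrt{fs}},\sqrt{\frac\varepsilon a}\Big\},\qquad\frac\varepsilon s\cdot\frac{\Lambda\tau}\delta=108\min\Big\{\frac{2\varepsilon^2}{fs},\sqrt{\frac{2\varepsilon^3}{fas}}\Big\}. \tag{14}$$

Given the past, the server's choices have the same law under $\theta$ and $\theta'$. The chain rule and Lemma 5 therefore give

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le KR\cdot\frac{2\mu\varepsilon}{\sigma^2}W=\frac{2\varepsilon W}s .$$

There are three cases.

- If $\Phi_{\max}=s/E$, then $W\le E$ gives $\varepsilon W/s\le c_0$.
- If $\Phi_{\max}=\sqrt{fs}$, then (14) gives $\ell\Lambda\le108c_0\le1$. Lemma 7 and (14) give $\varepsilon W/s\le2c_0+432c_0^2$.
- If $\Phi_{\max}=\min\{s,(fas)^{1/3}\}$, then $\Phi_{\max}^3\le fas\le a\Phi_{\max}^2$. Hence $\varepsilon\le c_0a$ and $\ell\Lambda\le108\sqrt{c_0}\le1$. Lemma 7 and (14) give $\varepsilon W/s\le2c_0+216\sqrt{2c_0^3}$.

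For small $c_0$, each bound is at most $1/4$. This proves (13).

By Pinsker's inequality, neighboring laws have total variation distance at most $\frac12$. Draw $\theta$ uniformly, and let $\hat{\mathbf x}$ be the $\mathbf x$-part of the output. Pairing each $\theta$ with its $i$-th neighbor shows that $\mathbb P(\theta_i\hat x_i\le0)\ge\frac14$ for every $i$. By Lemma 4,

$$\mathbb E\big[F^\theta(\hat{\mathbf w})-\min F^\theta\big]\ge\frac{\varepsilon\omega^2m}{64d}\ge\frac{c_0\omega^2}{768}\,\Phi .$$

Some $\theta$ has error at least this average. By Lemma 4 and $\varepsilon\le\Phi$, that instance has all the required properties. □

## C Limitations

The upper bounds hold in every dimension, but we prove that they are tight only when $4\le\kappa\le d$ and $d\ge C_0\log E$. For $4\le d<\kappa$, Theorem 3 applies with $L$ replaced by $\mu d$, which leaves a gap. We have not optimized the constants and do not claim that the burn-in is optimal. The tuning uses $\mu$, $L$, $\sigma$ and $\zeta$.

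The lower bound concerns rule (3) with step sizes fixed at the start of each session. It does not cover clients that keep a separate gradient accumulator or error buffer. Like the theory in [1], ours does not treat overflow, varying block exponents, or quantized activations.
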